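# Stability and Weak Dependence Bound the Effective VC Dimension in Relational Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning bounds for relational classification (RC) usually assume that the data are weakly dependent, the model is stable, and the model has limited capacity. We prove that on sparse networks the first two assumptions imply an effective form of the third. Dependence is measured by $\kappa$, the Kullback–Leibler divergence per object from a maximum entropy network. All classifiers of stability $\beta$ are approximated by one model of VC dimension $\exp(2^{O(\beta)}(1+\kappa))$, whatever the number $N$ of objects. No locality, mixing or particular architecture is assumed. The proof gives a learning framework that does not know the law of the network and competes with any class of $e^{cN}$ stable classifiers, for a constant $c>0$, using a number of labels independent of $N$. Two constructions show that the exponential dependence on $\kappa$ and the doubly exponential dependence on $\beta$ are each unavoidable.

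**Keywords:** *Stability, Dependence Strength, VC Dimension, Relational Classification*

## 1. Introduction

A relational dataset is a network of objects with attributes and links. An RC model, such as a Markov logic network [2], labels all objects jointly, and its prediction at one object may depend on the entire network. Typically there is only one network, and only a few of its objects have known labels.

Generalization in this situation has been studied through autocorrelation [3], collective stability [4] and Dobrushin's condition [5]. Wang, He, Fang and Zhang [1] proposed two conditions for the learnability of RC models, namely stability and limited VC dimension. They measured dependence by a normalized divergence from the maximum entropy distribution. In this line of work the capacity of the model class is a separate assumption. We ask whether it has to be.

Relational classifiers have one further property: they ignore the names of the objects. Symmetry and stability together are known to be restrictive in two cases. When the links are independent, the structure theorems of Friedgut [6] and Hatami [7] apply. When deleting a few links breaks the network into small components, the method of Newman and Sohler [8] applies. Neither case covers a network with dependent links and good expansion. Robustness bounds [9, 10] need a metric with small covers, whereas the covering numbers of sparse networks in edit distance grow with $N$. Keriven and Viegas [11] recently studied learning from one graph and applied their framework to latent-position models. We know of no earlier capacity bound that follows from stability and entropy alone.

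Our main tool is a randomized operation that cuts out the neighborhood of an object and attaches it elsewhere. Stable classifiers barely notice the operation. If the network has high entropy, however, the operation destroys almost all information about which object was chosen. It follows that stable classifiers can distinguish only a bounded number of kinds of objects.

For fixed accuracy, degree and attribute alphabet, we show that: (1) stable classifiers have effective VC dimension at most $\exp(2^{O(\beta)}(1+\kappa))$; (2) this many labels suffice for learning; (3) there are problems that need $\exp(\Omega(\kappa))$ labels at constant stability, and problems that need $\exp(2^{\Omega(\beta)})$ labels at constant dependence. The proofs do not use the bounds of [1].

## 2. Preliminaries

This section describes the learning problem and the dependence measure. Entropy $H$ and mutual information $I$ use natural logarithms.

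### 2.1. Set up

A *network* $g$ is a simple graph on $V=\{1,\dots,N\}$ with an attribute $x_g(v)\in\{0,\dots,q-1\}$ at each object, where $q\ge2$. The attribute $0$ means "missing". We write $m(g)$ for the number of links, and $\mathcal G_\Delta$ for the networks of maximum degree at most $\Delta$, where $\Delta\ge2$.

A *relational classifier* is a map $M:\mathcal G_\Delta\times V\to[0,1]$ such that $M(\pi g,\pi v)=M(g,v)$ for every permutation $\pi$ of $V$. Norms of functions on $V$ refer to the uniform probability measure.

The learner sees one random network $G$. The labels $(y_v)_{v\in V}$ may depend on $G$ and on each other in any way. They are revealed at $n$ objects drawn independently and uniformly. The loss takes values in $[0,1]$ and is 1-Lipschitz in the prediction. The risk $R(f)$ of $f:V\to[0,1]$ is its average loss over all objects, and $\hat R(f)$ is its average loss over the revealed ones. We abbreviate $R(M(G,\cdot))$ to $R(M)$.

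### 2.2. Dependence Measure

In [1] the divergence from maximum entropy is applied to attribute values. We apply it to the whole network. Under the reference law $Q$, attributes are independent and uniform, and each pair is linked independently with probability $1/(N+1)$.

**Definition 1.** The *dependence strength* of a random network $G$ with law $P$ is $\kappa(G)=KL(P\|Q)/N$.

A direct calculation gives

$$N\kappa(G)=\mathbb E\,m(G)\ln N+c_0N-H(G)\ \ge 0,\tag{1}$$

where $c_0=\ln q+\frac{N-1}{2}\ln(1+\frac1N)\le\ln q+\frac12$. Subtracting $m\ln N$ from the entropy is the usual normalization for sparse graphs [12]. The normalized strength $d=\kappa/\ln N$ is the analogue of the measure in [1].

### 2.3. Calculation of the Dependence Measure

Bounded $\kappa$ allows long-range correlation, as two examples show.

- Suppose that, given arbitrary latent variables, links are independent with probabilities at most $c/N$, where $c\ge1$. The attributes may be arbitrary. Convexity of $KL$ and the inequality $KL\le\chi^2$ give $\kappa\le\ln q+2c^2$. This includes sparse block models.
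- Suppose that $P(g)\propto Q(g)e^{U(g)}$ on $\mathcal G_\Delta$, with $|U|\le wN$. Since $Q(\mathcal G_\Delta)\ge e^{-N/2}$, we have $\kappa\le2w+\frac12$. This includes Markov logic networks over links and attributes that have the sparsity prior $Q$ and local templates with arbitrary fixed weights.

## 3. Stability of RC Models

Following [4], we impose stability on the predictions themselves.

**Definition 2.** $M$ is *uniformly $s$-stable* if $\sum_v|M(g,v)-M(g',v)|\le s$ whenever $g$ and $g'$ differ in one link or one attribute.

Our upper bound needs only a weaker property, related to average sensitivity [13]. Call links and attributes *items*. To *erase* an item is to delete the link or set the attribute to $0$.

**Definition 3.** $M$ is *$\beta$-stable* if

$$\mathbb E\,\|M(g,\cdot)-M(g',\cdot)\|_1\le\beta\eta$$

for every $g$, every $\eta$, and every random $g'$ obtained from $g$ by erasing each item with probability at most $\eta$. The erasures may be arbitrarily correlated.

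There are at most $N(1+\Delta/2)$ items, so uniform $s$-stability implies $\beta$-stability with $\beta=s(1+\Delta/2)$. Erasing one uniformly chosen link shows that every $\beta$-stable classifier satisfies

$$\sum_{e\text{ a link of }g}\|M(g,\cdot)-M(g-e,\cdot)\|_1\le\beta.\tag{2}$$

We assume $\beta\ge1$ throughout.

## 4. Generalization Bounds

We first state an information inequality and then derive the learning bound from it. All proofs are in the Appendix.

### 4.1. Information Inequality

**Theorem 1.** Let $G\in\mathcal G_\Delta$ be a random network of strength $\kappa$, let $u$ be an independent uniform object, and let $r\ge1$ be an integer. There is a random pair $(G^*,u^*)\in\mathcal G_\Delta\times V$, jointly distributed with $(G,u)$, such that

$$\mathbb E\,|M(G,u)-M(G^*,u^*)|\le 4\beta/r\quad\text{for every }\beta\text{-stable }M,\tag{3}$$

$$I\big(u;(G^*,u^*)\mid G\big)\le\Delta^{6r+3}(\kappa+5\ln q).\tag{4}$$

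Identifying $u$ takes $\ln N$ nats. For bounded $\kappa$, a bounded amount of information about $u$ therefore serves every stable classifier.

### 4.2. Stability Learning Bounds

Fix a network $g$ and classifiers $M_1,\dots,M_k$. Draw a uniform object $u$. Given $u$, draw independent bits $B=(B_1,\dots,B_k)$ with

$$\Pr(B_j=1\mid u)=\frac{1+M_j(g,u)}{3}.$$

**Definition 4.** Let $p_b(v)=\Pr(B=b\mid u=v)$. The *reduced model* and the *residual* of a classifier $M$ after $j$ steps are

$$\mathcal F_k(g)=\Big\{\sum_{b\in\{0,1\}^k}a_bp_b:\ a_b\in[0,1]\Big\},\qquad D_j(M,g)=\mathbb E\,\mathrm{Var}\big(M(g,u)\mid B_1,\dots,B_j\big).$$

The reduced model lies in a linear space of dimension at most $2^k$ that contains the constants. Its thresholded members thus have VC dimension at most $2^k$. By *effective VC dimension* we mean the dimension of such an approximating model.

For a finite class $\Theta$, *greedy selection* takes $M_j\in\Theta$ to maximize $D_{j-1}(\cdot,g)$, with ties broken in a fixed order. Let $\hat f$ minimize $\hat R$ over $\mathcal F_k(G)$.

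**Theorem 2.** Let $G\in\mathcal G_\Delta$ be a random network of strength $\kappa$, and let $0<\varepsilon\le1$. Put

$$r=\lceil27\beta/\varepsilon\rceil,\qquad\Gamma=14\Delta^{6r+3}/\varepsilon,$$

and let $k\ge\Gamma(\kappa+5\ln q)$ be an integer.

(a) Let $\Theta$ be any class of $\beta$-stable classifiers with $\ln|\Theta|\le N/\Gamma$. Greedy selection gives

$$\mathbb E\max_{M\in\Theta}\ \min_{f\in\mathcal F_k(G)}\|M(G,\cdot)-f\|_2^2\le\varepsilon,$$

$$\mathbb E\,R(\hat f)\le\mathbb E\min_{M\in\Theta}R(M)+\sqrt\varepsilon+2\sqrt{2^k/n}.$$

(b) There are $\beta$-stable $M_1,\dots,M_k$, depending on $G$ only through its law, such that *every* $\beta$-stable $M$ satisfies

$$\mathbb E\min_{f\in\mathcal F_k(G)}\|M(G,\cdot)-f\|_2^2\le\varepsilon,\qquad\mathbb E\,R(\hat f)\le\mathbb E\,R(M)+\sqrt\varepsilon+2\sqrt{2^k/n}.$$

Part (a) allows models described by a number of bits linear in $N$. For these, the usual counting bound asks for a linear number of labels.

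The following lemma links residuals to information.

**Lemma 1.** Fix $g$ and $M_1,\dots,M_k$.

(i) $D_j(M,g)$ is nonincreasing in $j$, and $\min_{f\in\mathcal F_k(g)}\|M(g,\cdot)-f\|_2^2\le D_k(M,g)$.

(ii) $I(u;B)\ge\frac29\sum_{j=1}^kD_{j-1}(M_j,g)$.

(iii) If $W$ and $B$ are independent given $u$, and $f_j(W)\in[0,1]$, then

$$I(u;B)\le I(u;W)+\tfrac12\sum_{j=1}^k\mathbb E|M_j(g,u)-f_j(W)|.$$

A second lemma removes the degree bound for uniformly stable classifiers defined on all networks.

**Lemma 2.** Let $G$ be any random network of strength $\kappa$, and let $\Delta\ge6$. Obtain $G_0$ by deleting all links at objects of degree above $\Delta$. Then

$$\kappa(G_0)\le\kappa+3,\qquad\frac{\mathbb E[m(G)-m(G_0)]}{N}\le\frac{\kappa+3}{\ln(\Delta/2e)}.$$

For uniformly $s$-stable classifiers, applying Theorem 2 to $G_0$ adds at most $s(\kappa+3)/\ln(\Delta/2e)$ to the risk bound. With $\Delta$ large, the required number of labels depends only on $s$, $\kappa$, $q$ and the accuracy.

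## 5. Stable Learning Framework

We now examine how far the bound can be improved, and then state the learning procedure.

### 5.1. Feasibility Analysis

Call $(G,\Theta)$ *$K$-hard* if $|\Theta|\le2^K$ and the following holds under absolute loss. For every learner using at most $K/2$ labels, there is a binary labeling of $G$ with

$$\min_{M\in\Theta}R(M)\le\tfrac1{50}\qquad\text{and}\qquad\text{expected risk of the learner}\ge\tfrac14.$$

The learner may know $\Theta$ and the law of $G$, and may output any function.

**Theorem 3.** There are absolute constants $\Delta,q,C$ and an increasing sequence of integers $K$, with consecutive ratios tending to 1, with the following property. For every multiple $N$ of $K$, there is a $K$-hard pair with $G\in\mathcal G_\Delta$ and $\kappa(G)\le C\ln K$ whose classifiers are uniformly $10^4$-stable.

**Theorem 4.** Let $\Delta=3$, $q=19$, $h\ge1$ and $K=\lceil\exp(2^h/8)\rceil$. For every multiple $N$ of $K(2^{h+1}-1)$, there is a $K$-hard pair with $\kappa(G)\le5$ whose classifiers are $35h$-stable.

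Both classes meet the size condition of Theorem 2(a) once $N\ge\Gamma K$. We draw the following conclusions.

- For fixed large $\Delta,q,\beta$ and fixed small error, the worst-case number of labels is $\exp(\Theta(\kappa))=N^{\Theta(d)}$ when $\kappa$ is large and $N$ is as in Theorem 3 with $N\ge\Gamma K$.
- Stability alone is insufficient. With $N=K$, Theorem 3 gives a network on which half of all labels do not suffice.
- Under Definition 3, the double exponential in $\beta$ is necessary.

### 5.2. Learning Framework Design

Structure learning uses only the unlabeled network, as in learning under a fixed distribution [14]. Labels enter only in parameter learning.

**Algorithm 1: Learning through a reduced model**

Input: network $G$, class $\Theta$, $n$ labeled objects, accuracy $\varepsilon$

Output: a prediction for every object

```
1  k := floor(log2(εn))
2  for j = 1, ..., k do
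3      choose M_j in Θ with the largest residual D_{j-1}(M_j, G)
4  end
5  compute the 2^k features p_b
6  return the empirical risk minimizer in F_k(G)
```

Under the assumptions of Theorem 2(a), the expected excess risk is at most $3\sqrt\varepsilon$ once $n\ge\varepsilon^{-1}2^{\lceil\Gamma(\kappa+5\ln q)\rceil}$. The algorithm does not need to know $\kappa$, $\beta$ or the law of $G$.

The algorithm reads only predictions, so the guarantee also covers derived networks. Suppose that $G=T(G_0)$, where $T$ commutes with renaming and turns one changed item into at most $t$ changed items. Closing triangles in a bounded-degree network is an example. If $M$ is uniformly $s$-stable, then $M\circ T$ is uniformly $st$-stable. Theorem 2 then applies with the strength of $G_0$, even if $G_0$ is hidden.

## 6. Synthetic Networks

This section constructs the networks behind Theorems 3 and 4.

### 6.1. Random Lifts of an Expander

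Put $\theta=10^{-4}$, fix a prime $p\equiv1\pmod4$ with $p\ge\theta^{-2}$, and let $\Delta=p+1$. For each large prime $p'\equiv1\pmod{4p}$, Lubotzky, Phillips and Sarnak [15] construct a $\Delta$-regular graph $F$ on $K=p'(p'^2-1)/2$ vertices. Its second eigenvalue is at most $2\sqrt p$, and its girth $\gamma$ is at least $2\log_pp'$. In particular $K\le\Delta^{2\gamma}$. Consecutive values of $K$ have ratio tending to 1, by the prime number theorem for progressions.

Give $F$ nonzero attributes with two properties.

- (P1) The neighbors of each vertex have distinct attributes.
- (P2) There are no two paths $a_1,\dots,a_\gamma$ and $b_1,\dots,b_\gamma$ with $a_i\ne b_i$ and $x_F(a_i)=x_F(b_i)$ for all $i$.

For (P1), greedily color the square of $F$ with $\Delta^2+1$ colors. For (P2), append independent uniform symbols from an alphabet of size $\Delta^{14}$. There are at most $(K\Delta^\gamma)^2\le\Delta^{6\gamma}$ pairs of paths. For each pair, the graph of required equalities has at least $\gamma$ vertices, none isolated. The equalities therefore hold with probability at most $\Delta^{-7\gamma}$, and a valid choice exists.

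A *lift* replaces each vertex of $F$ by $N/K$ objects with the same attribute, and each link by a perfect matching. Let $\sigma:V\to V(F)$ be the projection. A lift is *good* if every $A\subseteq V$ spans at most

$$\frac{\Delta|A|^2}{2N}+2\theta\Delta N\tag{5}$$

links. We take $G$ uniform among good lifts. Appendix E decodes $\sigma$ with constant uniform stability. The decoder combines robust asymmetry, in the spirit of [16], with monotonicity in supermodular optimization [17].

### 6.2. Forests of Codewords

The Gilbert–Varshamov argument gives $K=\lceil\exp(2^h/8)\rceil$ binary words of length $2^h$ at pairwise relative distance at least $1/4$. Split $V$ into complete binary trees of depth $h$. Write a codeword on the leaves of each tree, using all codewords equally often. An attribute records the depth modulo 3, a mark (root, left child or right child), and a bit, which is 0 at internal objects. Let $G$ be a uniformly random renaming of this forest.

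## 7. Conclusion

On sparse networks of bounded dependence strength, stable relational classifiers have bounded effective VC dimension. They can be learned from a number of labels that does not grow with the network. The growth of the bound in $\kappa$ and in $\beta$ is separately optimal, up to constants in the exponents.

The result is statistical. Its constants are large, greedy selection need not be efficient, and the guarantee concerns the reduced model rather than empirical risk minimization over $\Theta$. Two questions remain open: whether uniform stability permits a single exponential in $s$, and whether Theorem 2(b) can be achieved without knowing the law of the network.

## 8. Appendix

### 8.1. A. Proof of Theorem 1

Put $L=\Delta^{2r+1}$, which bounds the size of a ball of radius $2r$, and put $\nu=\lceil N/(rL)\rceil$. Then

$$(\nu-1)L/N\le1/r,\qquad N/\nu\le rL.$$

**Cutting.** Independently of $G$ and of each other, draw uniform centers $u_1,\dots,u_\nu\in V$ and uniform radii $t_1,\dots,t_\nu\in\{0,\dots,r-1\}$. Denote these choices by $\Omega$.

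Call $j$ *active* if no other center lies within distance $2r$ of $u_j$ in $G$. For each active $j$, erase all attributes in the ball of radius $t_j$ about $u_j$, and all links meeting that ball. Call the resulting network $G^\circ$. The items erased for $j$ lie in the radius-$r$ ball about $u_j$, and these balls are disjoint for distinct active indices.

For active $j$, form a *record* $Z_j=(\tau,z)$. The vector $z\in V^\ell$ first lists the objects of the erased ball, starting with $u_j$. It then lists the outer endpoint of each link leaving the ball, once per link. Any fixed rule determines the order. The *shape* $\tau$ gives the lengths of these two lists, the erased attributes, and the erased links as pairs of positions in $z$. For inactive $j$, use a special shape and $z=(u_j)$.

We have $\ell\le(1+\Delta)\Delta^r\le L$. There are at most $2L^2q^L2^{L^2}$ shapes, so

$$H(\tau)\le3L^2\ln q.$$

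Since balls are connected, at least $\ell-1$ links are erased for each index.

Let $J$ be an independent uniform index, and set $u=u_J$ and $Z=Z_J$. Then $u$ is uniform and independent of $G$. Write $G^\circ\oplus Z$ for the network obtained by restoring the items recorded in $Z$, and call $z_1$ its root.

**Reattaching.** Start with $Z^{(0)}=Z$. For $i=1,\dots,L$, obtain $Z^{(i)}$ by resampling coordinate $i$ of the vector, if that coordinate exists. The new value follows its conditional law given $G^\circ$, $\tau$ and the other coordinates, computed from the law of $(G^\circ,Z)$.

Every $(G^\circ,Z^{(i)})$ has the same law as $(G^\circ,Z)$. In particular, it is a possible outcome of the cutting step. Put $Z'=Z^{(L)}$, and let $(G^*,u^*)$ be $G^\circ\oplus Z'$ with its root.

**Proof of (3).** Let $G^-$ be the result of running the cutting step with index $J$ omitted. The pair $(u,t_J)$ is independent of $(G,G^-)$. Given $G$, each item is erased in $G^-$ with probability at most $(\nu-1)L/N\le1/r$. Hence

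$$\mathbb E|M(G,u)-M(G^-,u)|\le\beta/r.$$

The index $J$ is inactive with probability at most $1/r$. If it is active, omitting it does not affect the activity of other indices, so $G^\circ\oplus Z=G^-$. The radius-$r$ ball about $u$ is then the same in $G$ and $G^-$. On this event we follow the prediction at the root through the resampling steps.

Suppose coordinate $i$ names an object of the ball. Its old and new values are both isolated in $G^\circ$ and have attribute $0$ there. Neither occurs among the other coordinates. Transposing them is therefore an isomorphism between the two restored rooted networks, and the prediction does not change.

Suppose coordinate $i$ is an outer endpoint. The two restored networks become equal when the corresponding link is deleted from each. Let $\delta_i(G^\circ,Z)$ be the absolute change in the root prediction caused by this deletion, with $\delta_i=0$ in all other cases. The step changes the prediction by at most

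$$\delta_i(G^\circ,Z^{(i-1)})+\delta_i(G^\circ,Z^{(i)}).$$

By equality of laws, the expected total change on the active event is at most $2\,\mathbb E\sum_i\delta_i(G^\circ,Z)$.

The links in this sum join distance $t_J$ to distance $t_J+1$ from $u$ in $G^-$. Given $G^-$ and $u$, each link does so for at most one of the $r$ values of $t_J$. By (2),

$$\mathbb E\sum_i\delta_i(G^\circ,Z)\le\frac1r\,\mathbb E\sum_{e\text{ a link of }G^-}|M(G^-,u)-M(G^--e,u)|\le\frac\beta r.$$

The total error is at most $(1+3\beta)/r\le4\beta/r$.

**Proof of (4).** The tuple $(G^\circ,Z_1,\dots,Z_\nu)$ determines $(G,u_1,\dots,u_\nu)$. By symmetry, each $(G^\circ,Z_j)$ has the law of $(G^\circ,Z)$. Thus

$$H(G)+\nu\ln N\le H(G^\circ)+\nu H(Z\mid G^\circ).$$

Applying (1) to both $G$ and $G^\circ$ gives

$$H(G)-H(G^\circ)\ge\nu(\mathbb E\ell-1)\ln N-\kappa N.$$

Consequently $H(Z\mid G^\circ)\ge\mathbb E\ell\,\ln N-\kappa rL$.

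For each value of $(G^\circ,\tau)$, let $\xi\ge0$ be $\ell\ln N$ minus the entropy of $z$ given that value. The last inequality yields

$$\mathbb E\xi\le\kappa rL+H(\tau).$$

Given that value, any $\ell-1$ coordinates have entropy at most $(\ell-1)\ln N$. Each coordinate therefore has entropy at least $\ln N-\xi$ given the others. The chain rule over the resampling steps, with equality of laws, gives

$$H(Z'\mid G^\circ,Z)\ge\mathbb E\ell\,\ln N-L\,\mathbb E\xi.$$

Also $H(Z'\mid G^\circ)\le H(\tau)+\mathbb E\ell\,\ln N$. Subtracting,

$$I(Z;Z'\mid G^\circ)\le(L+1)H(\tau)+\kappa rL^2.\tag{6}$$

Now $(G^*,u^*)$ is a function of $(G,\Omega,Z')$. The left side of (4) is thus at most $I(u;\Omega\mid G)+I(u;Z'\mid G,\Omega)$. By Jensen's inequality,

$$I(u;\Omega\mid G)=\mathbb E\ln\frac{N\,|\{j:u_j=u\}|}{\nu}\le\ln\frac{N+\nu-1}{\nu}\le\ln(1+rL).$$

The network $G^\circ$ is a function of $(G,\Omega)$, and $Z'$ depends on $(G,\Omega,J)$ only through $(G^\circ,Z)$. Therefore

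$$I(u;Z'\mid G,\Omega)\le H(Z'\mid G,\Omega)-H(Z'\mid G,\Omega,J)\le I(Z;Z'\mid G^\circ).$$

By (6), and since $L\ge\max(8,r)$, the total is at most $L^3(\kappa+5\ln q)$. ∎

### 8.2. B. Proof of Lemma 1

(i) Further conditioning cannot increase expected variance. Take $a_b=\mathbb E[M(g,u)\mid B=b]$ and $f=\sum_ba_bp_b$. Then $f(v)=\mathbb E[a_B\mid u=v]$, and Jensen's inequality gives

$$\|M(g,\cdot)-f\|_2^2\le\mathbb E(M(g,u)-a_B)^2=D_k(M,g).$$

For the other parts, Pinsker's inequality and $KL\le\chi^2$ give, for $a,a'\in[0,1]$,

$$\tfrac29(a-a')^2\le KL\big(\mathrm{Ber}(\tfrac{1+a}3)\,\big\|\,\mathrm{Ber}(\tfrac{1+a'}3)\big)\le\tfrac12(a-a')^2.\tag{7}$$

(ii) The quantity $I(u;B_j\mid B_1,\dots,B_{j-1})$ is the expected divergence in (7), with $a=M_j(g,u)$ and $a'=\mathbb E[a\mid B_1,\dots,B_{j-1}]$. Sum over $j$.

(iii) We have $I(u;B)\le I(u;W)+I(u;B\mid W)$. The last term is at most the expected divergence of the law of $B$ given $u$ from any law that depends only on $W$. Choose independent bits with means $(1+f_j(W))/3$, and use (7) together with $(a-a')^2\le|a-a'|$. ∎

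### 8.3. C. Proof of Lemma 2

Let $A$ be the set of objects of degree above $\Delta$, and let $m_1$ be the number of deleted links. Then $\Delta|A|\le2m_1$. The pair $(A,m_1)$ has entropy at most $3N$. Given this pair, the deleted links have at most

$$\binom{|A|N}{m_1}\le(2eN/\Delta)^{m_1}$$

possibilities. Hence $H(G)\le H(G_0)+3N+\mathbb Em_1\ln(2eN/\Delta)$. By (1),

$$\kappa(G_0)+\frac{\mathbb Em_1}{N}\ln\frac{\Delta}{2e}\le\kappa+3.$$

Both terms on the left are nonnegative. ∎

### 8.4. D. Proof of Theorem 2

The proof is an information increment of the kind used in correlation rounding [18]. Put $\Lambda=\Delta^{6r+3}$.

(a) The greedy list $T=(M_1,\dots,M_k)$ is a function of $G$. Let $\kappa_T$ be the strength of the conditional law of $G$ given $T$. By (1),

$$\mathbb E\kappa_T=\kappa+H(T)/N\le\kappa+k/\Gamma.$$

For each value of $T$, apply Theorem 1 to this conditional law to obtain $W=(G^*,u^*)$. The selected classifiers are fixed under the conditioning, so (3) applies to each of them. Draw $B$ independently of $W$ given $(G,u)$.

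By greediness and Lemma 1(i), $D_{j-1}(M_j,G)\ge\max_{M\in\Theta}D_k(M,G)$. Apply Lemma 1(ii) and (iii) for each value of $G$, with $f_j(W)=M_j(G^*,u^*)$, and average:

$$\frac{2k}9\,\mathbb E\max_{M\in\Theta}D_k(M,G)\le\Lambda\Big(\kappa+5\ln q+\frac k\Gamma\Big)+\frac{2k\beta}r\le\frac{2k\Lambda}\Gamma+\frac{2k\beta}r.$$

Thus

$$\mathbb E\max_{M\in\Theta}D_k(M,G)\le\frac{9\varepsilon}{14}+\frac\varepsilon3\le\varepsilon.$$

Lemma 1(i) gives the approximation claim.

For the risk bound, fix $G$ and the labels. The class $\mathcal F_k(G)$ does not depend on the revealed objects $v_1,\dots,v_n$. Its empirical Rademacher complexity is at most

$$\frac1n\sum_b\Big(\sum_ip_b(v_i)^2\Big)^{1/2}\le\sqrt{2^k/n},$$

because $\sum_bp_b(v)^2\le1$. Symmetrization and contraction [19] bound $\mathbb E\sup_f(R(f)-\hat R(f))$ by $2\sqrt{2^k/n}$. This also bounds the expected excess risk of $\hat f$ within $\mathcal F_k(G)$. The loss is 1-Lipschitz, so approximation adds at most $\sqrt\varepsilon$ in expectation.

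(b) The $\beta$-stable classifiers form a compact subset of a finite-dimensional cube. Choose $M_j$ in this set to maximize $\mathbb ED_{j-1}(\cdot,G)$. The list is now deterministic, so no conditioning is needed. The same calculation gives $\mathbb ED_k(M,G)\le\varepsilon$ for every $\beta$-stable $M$, and the risk bound follows as before. ∎

### 8.5. E. Proof of Theorem 3

**Dependence strength.** Choose the matchings of the lift independently and uniformly. Fix $A\subseteq V$, and let $\alpha_a$ be the fraction of $\sigma^{-1}(a)$ that lies in $A$. By the eigenvalue bound, the expected number of links inside $A$ is

$$\frac NK\sum_{ab\text{ a link of }F}\alpha_a\alpha_b\le\frac{\Delta|A|^2}{2N}+\theta\Delta N.$$

This number is a sum of independent hypergeometric variables with at most $\Delta N/2$ draws in total. Hoeffding's exponential moment bound also holds without replacement [20], so (5) fails with probability at most $e^{-4\theta^2\Delta N}\le e^{-4N}$. A union bound shows that at least half of all lifts are good. Therefore

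$$H(G)\ge\frac{\Delta N}2\ln\frac N{eK}-\ln2,$$

and (1) gives $\kappa(G)\le C\ln K$.

**The decoding problem.** For any $g\in\mathcal G_\Delta$, define a graph $\Pi(g)$ on $V\times V(F)$. Join $(v,a)$ to $(w,b)$ when $vw$ is a link of $g$, $ab$ is a link of $F$, $x_g(v)=x_F(a)$ and $x_g(w)=x_F(b)$. By (P1), the links of $\Pi(g)$ above one link of $g$ form a matching.

Let $e_g(S)$ count the links of $\Pi(g)$ inside $S$. Put

$$\phi_\lambda(g,S)=e_g(S)-\lambda|S|,\qquad0.6\Delta\le\lambda\le0.7\Delta.$$

Call $S$ *feasible* if it is the graph of a partial map $V\to V(F)$ and $|S|\ge0.9N$. All maximizers below are taken over feasible sets.

Let $\rho(g,g')$ count the links and attributes in which two networks differ. For feasible $S$,

$$|e_g(S)-e_{g'}(S)|\le\Delta\rho(g,g').\tag{8}$$

**Maximizers are close to $\sigma$.** Let $g_0$ be a good lift, and identify $\sigma$ with its graph. By (P1), no link of $\Pi(g_0)$ leaves $\sigma$.

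For feasible $S$, the set $S\setminus\sigma$ spans a forest in $\Pi(g_0)$. Indeed, going repeatedly around a cycle would give a sequence $(v_i,b_i)$ with $a_i=\sigma(v_i)\ne b_i$ and $x_F(a_i)=x_F(b_i)$. The walk $(a_i)$ does not backtrack, since $g_0$ is a lift. By (P1), neither does $(b_i)$. Their first $\gamma$ vertices would then contradict (P2).

Write $\alpha=|\sigma\setminus S|/N$ and $\alpha'=|S\setminus\sigma|/N$, so that $\alpha'\ge\alpha-0.1$. The forest bound and (5) give

$$\frac{\phi_\lambda(g_0,S)-\phi_\lambda(g_0,\sigma)}{\Delta N}\le-0.3\alpha+\frac{\alpha^2}2-0.59\alpha'+2\theta\le-0.1(\alpha+\alpha')+2\theta.$$

The last step is immediate when $\alpha\le0.3$. Otherwise it follows from $\alpha\le1$ and $\alpha'\ge2\alpha/3$. Together with (8), this shows that every maximizer $S$ for $g$ satisfies

$$|S\triangle\sigma|\le N/50\quad\text{whenever }\rho(g,g_0)\le N/2000.\tag{9}$$

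**Maximizers are nested.** Let $g$ and $g'$ both lie within distance $N/2000$ of $g_0$, with $\Pi(g')\subseteq\Pi(g)$. Let $S$ and $S'$ be their maximizers for the same $\lambda$. By (9), $S\cap S'$ is feasible. Counting links gives

$$\phi_\lambda(g,S\cup S')-\phi_\lambda(g,S)\ge\phi_\lambda(g',S')-\phi_\lambda(g',S\cap S')\ge0.$$

Suppose that $j>0$ objects receive two values in $S\cup S'$, and remove all $2j$ pairs above them. By the matching property, a link of $g$ with $i$ endpoints among these objects accounts for at most $i$ lost links of $\Pi(g)$. The objective therefore rises by at least $(2\lambda-\Delta)j>0$. The remaining set is a partial map containing $S\cap S'$, so it is feasible. This contradicts the optimality of $S$.

Hence $S\cup S'$ is feasible and is a maximizer for $g$. Taking $g'=g$ shows that there is a unique largest maximizer $S_\lambda(g)$. In general we obtain $S_\lambda(g')\subseteq S_\lambda(g)$.

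Now let $g'$ arise from $g$ by erasing one item. The function $\lambda\mapsto\max_S\phi_\lambda(g,S)$ is piecewise linear, with derivative $-|S_\lambda(g)|$ almost everywhere. Its difference from the corresponding function for $g'$ lies in $[0,\Delta]$, by (8). Integrating the derivatives gives

$$\int_{0.6\Delta}^{0.7\Delta}|S_\lambda(g)\setminus S_\lambda(g')|\,d\lambda\le\Delta.\tag{10}$$

**The classifiers.** Let $\rho(g)$ be the distance from $g$ to the set of all renamings of good lifts, and put $\omega(g)=(1-4000\rho(g)/N)_+$. For $y:V(F)\to\{0,1\}$, define

$$M_y(g,v)=\omega(g)\,\frac{10}\Delta\int_{0.6\Delta}^{0.7\Delta}y\big(S_\lambda(g)(v)\big)\,d\lambda.$$

The integrand is 0 where $v$ has no value, and $M_y(g,\cdot)=0$ when $\omega(g)=0$. Uniqueness of the largest maximizer makes $M_y$ invariant under renaming.

Consider one erasure for which $\omega$ is positive before or after. Since $N\ge4000$, both networks lie within distance $N/2000$ of the same renamed good lift. By (10), the predictions change by at most $10+4000$ in total. Any single change consists of at most two erasures or reversed erasures, so $M_y$ is uniformly $10^4$-stable.

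**Hardness.** Label each object $v$ by $y(\sigma(v))$. Then $R(M_y)\le1/50$, by (9). Choose $y$ uniformly. With at most $K/2$ revealed labels, at least half of the fibers of $\sigma$ are unseen. On these, every prediction has expected loss $1/2$. Some fixed $y$ therefore gives expected risk at least $1/4$. ∎

### 8.6. F. Proof of Theorem 4

Let the forest have $t$ trees, and hence $N-t$ links. Each attributed tree has only the trivial automorphism, so

$$H(G)\ge\ln(N!/t!)\ge(N-t)\ln N-N.$$

By (1), $\kappa(G)\le\ln19+\frac32<5$.

Define two procedures on an arbitrary network in $\mathcal G_3$.

- A *climb* repeatedly moves to the unique neighbor whose depth mark is one lower modulo 3. It stops at a root mark, and fails if this takes more than $h$ moves.
- A *descent* follows an address in $\{\text{left},\text{right}\}^h$. Each move goes to the unique neighbor with the next depth mark and the prescribed side. It returns the final bit.

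Either procedure fails at an object with a missing attribute, or when the required neighbor is absent or not unique. Each inspects at most $7h$ items, and its result is unchanged if none of them is erased.

Let $y$ be a binary function on the codewords. To compute $M_y(g,v)$, climb from $v$, and output 0 on failure. Otherwise perform all descents from the root reached. This gives a word $w$, with a special symbol at failed addresses. Output

$$\max_{c:\,y(c)=1}\big(1-4\,\mathrm{dist}(c,w)\big)_+,$$

where $\mathrm{dist}$ is relative Hamming distance and an empty maximum is 0. This rule is invariant under renaming.

Under erasures of probability at most $\eta$, the climb changes with probability at most $7h\eta$, and so does each descent. The expected change of each prediction is at most $7h\eta+4\cdot7h\eta=35h\eta$.

On $G$, the classifier $M_y$ assigns to each object the value of $y$ on the codeword of its tree. The $K$ codewords occupy equally many objects, so the hardness argument of Appendix E applies. ∎
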